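# Gaussian noise closes the macroscopic gaps between ℓ₀-regularized and k-sparse least squares for local models in dimension two, but not always in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regularized with the ℓ₀-norm and least squares constrained by k-sparsity have the same optimal solutions only for a subset J of the sparsity levels. We determine in which dimensions noise forces J to be asymptotically dense. The unknown lives on a periodic grid of $V=n^\nu$ pixels, and sparsity is measured by $\|Du\|_0$. The model is local: the matrix $A$, the operator $D$ and some right inverse of $A$ have bounded range. The data are a bounded signal plus white Gaussian noise of fixed variance. This setting includes Potts denoising and tight frames whose atoms have bounded supports.

For $\nu\leqslant2$, all gaps of J are $O(V(\log\log n)^{-1/4})$ with probability tending to one, whatever the signal and the positive noise level. For every $\nu\geqslant3$ we construct two periodic counterexamples, one with an overcomplete dictionary and one for Potts denoising. When the noise is weak enough and $n$ grows along powers of two, J misses an interval of length proportional to $V$ with probability tending to one. The proof rests on a coexistence theorem for the ground states of weakly disordered lattice models that needs no symmetry between the two phases.

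**Keywords:** ℓ₀-regularization; k-sparsity constraint; quasi-complete equivalence; critical parameters; Potts model; random fields; phase coexistence.

## 1 Introduction

A signal, an image or a volume $u\in\mathbb R^{\mathsf N}$ is often estimated from data $d\in\mathbb R^{\mathsf M}$ by requiring that $Du$ have few nonzero entries. The requirement can be a constraint or a penalty:

$$(\mathcal C_k)\qquad \min_u\ \|Au-d\|^2\quad\text{subject to}\quad\|Du\|_0\leqslant k,$$

$$(\mathcal R_\beta)\qquad \min_u\ \mathcal F_\beta(u):=\|Au-d\|^2+\beta\|Du\|_0,\qquad\beta>0 .$$

The choice $D=I$ is sparse coding in the dictionary $A$. The choice $A=I$, with $D$ the discrete gradient, is Potts denoising. Both minima are attained, since for each support of $Du$ the vector $Au$ ranges over a subspace.

Let $c_k$ be the optimal value of $(\mathcal C_k)$. The optimal value of $(\mathcal R_\beta)$ is $\min_k(c_k+\beta k)$. Put

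$$\mathrm J:=\{k:\ \text{for some }\beta>0,\ k\text{ is the only minimizer of }j\mapsto c_j+\beta j\}.$$

For $k\in\mathrm J$ and such a $\beta$, the two problems have the same optimal solutions. Two consecutive elements of J are both optimal at one *critical* value of $\beta$. If $A$ has rank $\mathsf M$, the extreme elements of J are $0$ and $k_{\max}:=\min\{k:c_k=0\}$.

Nikolova [12] described this structure for $D=I$. She called the two problems quasi-completely equivalent when J contains every level up to $k_{\max}$, and she observed this in more than 93% of her Monte Carlo trials with random $5\times10$ matrices. She asked whether it is the usual regime for specified classes of matrices and data. She also proposed the penalties $\|Du\|_0$ as the extension needed in imaging.

For a large image, the relevant quantity is

$$\operatorname{gap}(d):=\text{the largest difference between two consecutive elements of J},$$

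with $\operatorname{gap}(d)=0$ if $\mathrm J=\{0\}$. If the gap is negligible compared with the number of pixels, tuning $\beta$ reaches every proportion of nonzero entries. Otherwise, a whole range of best sparse approximations is inaccessible to the regularized problem.

*Our aim is to decide when noise makes the gap negligible.* We work on the periodic grid $\Lambda=(\mathbb Z/n\mathbb Z)^\nu$, which has $V=n^\nu$ pixels, under two assumptions.

**H 1** (local model). *Each unknown, each row of $A$ and each row of $D$ is attached to a pixel, with at most $R$ of each kind per pixel. There is a matrix $A'$ with $AA'=I$. The entries of $A$, $A'$ and $D$ vanish when their two indices are attached to pixels at distance greater than $R$.*

**H 2** (noisy data). *One has $d=f+\sigma g$, where $\|f\|_\infty\leqslant F$, $\sigma>0$, and $g$ is a standard Gaussian vector.*

H1 is a local version of the full rank assumption in [12]. It requires neither translation invariance nor bounds on the entries. With any local $D$, it covers denoising, inpainting and downsampling by block averages. It also covers dictionaries of atoms with bounded supports that form a tight frame or contain an orthonormal basis. A general blur has no local right inverse and is not covered.

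### 1.1 A brief tour of related work

The inclusion of the regularized path in the constrained path is studied in [12, 14]; see [17] for related penalty formulations. Algorithms that approximate the regularized path are given in [14, 7]. For Potts estimators we refer to [2, 15]. We know of no published result on the gaps of J for noisy images.

A gap of order $V$ is a first-order phase transition at zero temperature, and our methods come from the theory of disordered lattice systems. Imry and Ma [11] predicted the role of the dimension. In a cube of side $\ell$, the noise can favor one solution by an amount of order $\ell^{\nu/2}$, while changing the solution in that cube costs order $\ell^{\nu-1}$.

For $\nu\leqslant2$, Aizenman and Wehr [1] proved that a quantity coupled linearly to the disorder cannot jump. Dario, Harel and Peled [5] made this quantitative. We use their covering of the grid by cubes of many sizes, and we obtain their rate. Two further steps are needed here, because the noise is not coupled to $\|Du\|_0$ and the unknowns are unbounded.

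For $\nu\geqslant3$, the persistence of order in the random-field Ising model was proved by Imbrie [10] and by Bricmont and Kupiainen [3], following [4, 8]. Ding and Zhuang [6] found a short proof. These works use a symmetry in law between the competing phases. No such symmetry is available to us, since our two phases have different sparsities and different residuals. Without disorder, non-symmetric phases are treated by Pirogov–Sinai theory [13], and Zahradník [16] outlined an extension to random models.

We give a complete proof for ground states. It follows [10, 3] in replacing rare regions by corrections to the field, [9] in grouping these regions over rapidly growing scales, and [13] in tuning a parameter to restore coexistence.

### 1.2 Main contributions

- Under H1 and H2 with $\nu\leqslant2$, one has $\operatorname{gap}(d)\leqslant CV(\log\log n)^{-1/4}$ with probability at least $1-1/n$, for large $n$ (Theorem 1). The constant depends only on $R$ and $F/\sigma$. For $\nu=2$ the conclusion is false without noise (Remark 2).
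- For every $\nu\geqslant3$ there are periodic models satisfying H1 and H2 whose gap is of order $V$ with probability tending to one. This holds for all sufficiently small $\sigma$, with $n$ a power of two (Theorem 3). One model has $D=I$ and $\operatorname{rank}A=\mathsf M<\mathsf N$, as in [12]. The other is Potts denoising.
- In dimension $\nu\geqslant3$, two ground states separated by costly interfaces still coexist under weak local disorder, at a shifted parameter value (Theorem 2, under the conditions of Definition 2). No symmetry is assumed.

### 1.3 Paper overview

Section 2 treats dimensions one and two. Section 3 presents the two periodic models and reduces them to a common form. Section 4 proves the coexistence theorem, and section 5 applies it. Conclusions are drawn in section 6. Auxiliary results are proved in the appendices.

### 1.4 Notation

The Euclidean norm is $\|\cdot\|$, and $|S|$ is the cardinality of a set $S$. Distances, diameters and radii on a grid refer to the $\ell_\infty$ metric. Edges and connectedness refer to nearest neighbors. The canonical vectors of $\mathbb Z^\nu$ are $e_1,\dots,e_\nu$, with $e_{\nu+1}:=e_1$. The average of a function $\varphi$ over a set $Q$ is $\langle\varphi\rangle_Q$. For a random variable $Y$ we write $\|Y\|_{(p)}:=(\mathbb E|Y|^p)^{1/p}$. Constants denoted by $C$ may change from line to line.

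## 2 Asymptotic equivalence in dimensions one and two

In this section H1 and H2 hold, and constants depend only on $R$ and $F/\sigma$. The lemmas are proved in Appendix A.

### 2.1 Local problems

For $U\subseteq\Lambda$, let $\rho_U(u)$ be the sum of $(Au-d)_i^2$ over the rows attached to $U$. Let $k_U(u)$ be the number of nonzero entries of $Du$ attached to $U$. Set

$$r_U(\beta;d):=\min_u\big(\rho_U(u)+\beta k_U(u)\big).$$

This function is concave in $\beta$ and depends only on the data attached to $U$. We denote by $\partial U$ the set of pixels within distance $3R$ of both $U$ and its complement.

**Lemma 1.** *If $u$ is an optimal solution of $(\mathcal R_\beta)$, then $\rho_U(u)+\beta k_U(u)\leqslant r_U(\beta;d)+R\beta|\partial U|$ for every $U$.*

Let $\kappa_U(s;d)$ be the right derivative of $r_U(\cdot\,;d)$ at $e^s$. It is nonincreasing in $s$ and lies in $[0,R|U|]$.

**Definition 1.** *Given $\delta>0$, put $t_U:=1/(\delta\sqrt{|U|})$. The set $U$ is* flat at $s$ *if*

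$$\kappa_U(s-2t_U;d)-\kappa_U(s+2t_U;d)\leqslant\delta|U|.$$

**Lemma 2.** *Let $U$ be flat at $s$ and let $|\log\beta-s|\leqslant t_U\leqslant1$. Any two optimal solutions $u,u'$ of $(\mathcal R_\beta)$ satisfy*

$$|k_U(u)-k_U(u')|\leqslant\delta|U|+3R\delta\sqrt{|U|}\,|\partial U|.$$

### 2.2 The effect of the noise on the critical parameters

The link between the noise and the sparsity is homogeneity. For $\lambda>0$ one has $r_U(\beta;\lambda d)=\lambda^2r_U(\beta/\lambda^2;d)$, and hence

$$\kappa_U(s;\lambda d)=\kappa_U(s-2\log\lambda;d).\tag{1}$$

Changing $\beta$ therefore amounts to rescaling the data. Gaussian noise can imitate a small rescaling, which gives the next lemma.

**Lemma 3.** *There are $\delta_0,C>0$ such that, if $\delta\leqslant\delta_0$ and $|U|\geqslant\delta^{-5}$, then $\mathbb P(U\text{ is flat at }s)\geqslant\exp(-C\delta^{-4})$ for every $s\in\mathbb R$.*

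We also need a crude localization of the critical values.

**Lemma 4.** *With probability at least $1-2/n^2$, every critical value satisfies $|\log(\beta/\sigma^2)|\leqslant CV$.*

### 2.3 All gaps are small

**Theorem 1.** *Let $\nu\in\{1,2\}$ and let H1 and H2 hold. There are $C$ and $n_0$, depending only on $R$ and $F/\sigma$, such that for $n\geqslant n_0$*

$$\mathbb P\Big(\operatorname{gap}(d)\leqslant\frac{C\,V}{(\log\log n)^{1/4}}\Big)\geqslant1-\frac1n .$$

*Proof.* Put $\delta=C_0(\log\log n)^{-1/4}$, with $C_0$ so large that the bound in Lemma 3 is at least $(\log n)^{-1/2}$. Let $b=\lceil1/\delta\rceil$, and let $h$ be the largest integer with $b^h\leqslant\sqrt n$. We assume throughout that $n$ is large. Then $h\geqslant\log n/\log\log n$.

Place $\lfloor n/b^h\rfloor^\nu$ disjoint *top cubes* of side $b^h$ in $\Lambda$. At most $\delta V$ pixels are left over. Subdivide each top cube $b$-adically. For a pixel $z$ in a top cube, let $Q_j(z)$ be the cube of side $b^j$ that contains it, and put

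$$U_j(z):=Q_j(z)\setminus Q_{j-1}(z),\qquad 6\leqslant j\leqslant h.$$

Since $\nu\leqslant2$,

$$\delta^{-5}\leqslant|U_j(z)|\leqslant n\qquad\text{and}\qquad|\partial U_j(z)|\leqslant Cb^{j(\nu-1)}\leqslant C\sqrt{|U_j(z)|}.\tag{2}$$

Call $z$ *exceptional at $s$* if none of the sets $U_j(z)$ is flat at $s$. For a fixed $z$ these sets are disjoint, so their flatness events are independent. By Lemma 3, $z$ is exceptional with probability at most $(1-(\log n)^{-1/2})^{h-5}\leqslant\delta$.

The proportions of exceptional pixels in different top cubes are independent, and there are at least $\sqrt n/2$ top cubes. By Hoeffding's inequality, more than $2\delta V$ pixels are exceptional at $s$ with probability at most $\exp(-\delta^2\sqrt n)$. Apply this to a grid of values $s$, of step $1/n$, that covers the range of $\log\beta$ in Lemma 4. The grid has at most $Cn^3$ points. So, with probability at least $1-1/n$, the conclusion of Lemma 4 holds and at most $2\delta V$ pixels are exceptional at each grid point.

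On this event, let $k<k'$ be consecutive in J. Let $\beta$ be their critical value, and let $u,u'$ be optimal solutions of $(\mathcal R_\beta)$ with these two sparsities. Choose a grid point $s$ with $|\log\beta-s|\leqslant1/n$. If $U_j(z)$ is flat at $s$, then Lemma 2, (2) and $|Q_{j-1}(z)|\leqslant\delta|Q_j(z)|$ show that $Q=Q_j(z)$ satisfies

$$|k_Q(u)-k_Q(u')|\leqslant C\delta|Q|.$$

The maximal cubes obtained in this way are disjoint, and they cover all but $3\delta V$ pixels. Summing over them gives $k'-k\leqslant C\delta V+3R\delta V$. $\square$

**Discussion on Theorem 1.** With high probability, every level $k\leqslant k_{\max}$ lies within $o(V)$ of a level at which the two problems have exactly the same optimal solutions. This is an asymptotic form of quasi-complete equivalence. It holds simultaneously for all levels and at every positive noise level. The rate is very slow, and we do not claim that it is optimal.

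## 3 Two models with competing optimal solutions

In this section $\nu\geqslant2$, $n=4L$ with $L\geqslant4$, and $\mathbb T:=(\mathbb Z/L\mathbb Z)^\nu$. Elements of $\mathbb T$ are called *sites*. Constants depend only on $\nu$ unless stated otherwise. The proofs are in Appendix B.

### 3.1 Stars and tees

The *cell* of a site $x$ is the set of pixels $4x+\{-1,0,1,2\}^\nu$. We use two kinds of patches.

- The *star* $S_x$ has center $4x$ and the $2\nu$ arms $4x\pm e_i$.
- The *tee* $T_{x,i}$ has center $4x+2e_i$ and the three arms $4x+e_i$, $4x+3e_i$ and $4x+2e_i+e_{i+1}$.

The stars are pairwise disjoint, and so are the tees. The tee $T_{x,i}$ shares one arm with $S_x$ and one with $S_{x+e_i}$, and it meets only the cells of these two sites. We call it a tee *at* both sites. Pixels that lie in no star and no tee are *walls*. An edge with no wall endpoint joins a center to one of its own arms.

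Let $t>0$ be small and $W$ be large. Each model has one data value per pixel, and its signal $f$ has period 4:

| | star centers | tee centers | arms | walls |
|---|---|---|---|---|
| dictionary model | $\sqrt{1+(\nu-1)t}$ | $\sqrt{2\nu-2}$ | $1$ | $0$ |
| Potts model | $\sqrt{(2\nu+1)(1-t/2)}$ | $-2$ | $0$ | $W$ or $2W$ |

In the Potts model a wall takes the value $W$ if the sum of its coordinates is even, and $2W$ otherwise.

**Dictionary model.** Here $D=I$. The columns of $A$ are the canonical vectors of $\mathbb R^\Lambda$, together with the restrictions of $f$ to each star and each tee. Thus $\operatorname{rank}A=\mathsf M<\mathsf N$.

**Potts model.** Here $A=I$, and $Du$ lists the differences of $u$ along the $\nu V$ edges of $\Lambda$.

Both models satisfy H1 with $R$ depending only on $\nu$.

### 3.2 Packings

In the dictionary model, a *piece* $P$ is a nonempty set of columns that is connected for the relation "the supports intersect". It occupies the union of these supports. With $\Pi_P$ the orthogonal projector onto the span of $P$, put

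$$\rho(P;d)=-\|\Pi_Pd\|^2,\qquad k(P)=\text{the number of columns in }P.$$

In the Potts model, a piece is a connected set of at least two pixels, and we put

$$\rho(P;d)=\sum_{z\in P}(d_z-\langle d\rangle_P)^2,\qquad k(P)=-(\text{the number of edges inside }P).$$

In both models, $|P|$ is the number of occupied pixels, and the *cost* of $P$ is

$$E_\beta(P;d):=\rho(P;d)+\beta k(P).$$

A single star or a single tee is a *standard* piece.

A *packing* is a family of pieces that occupy disjoint sets. Its residual is $\rho_0+\sum\rho(P;d)$ and its count is $k_0+\sum k(P)$. Here $(\rho_0,k_0)$ equals $(\|d\|^2,0)$ in the dictionary model and $(0,\nu V)$ in the Potts model.

Every $u$ gives a packing with count $\|Du\|_0$ and residual at most $\|Au-d\|^2$: take the components of its support, or the nontrivial components of its level sets. Conversely, a least squares fit on a packing gives a $u$ with the same residual and no larger count. Hence *the packing of an optimal solution of $(\mathcal R_\beta)$ has the least total cost*.

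The packing of all stars and the packing of all tees are called *pure*. Their counts, in increasing order, are

$$(k_-,k_+)=\begin{cases}(L^\nu,\ \nu L^\nu)&\text{in the dictionary model},\\ (\nu V-3\nu L^\nu,\ \nu V-2\nu L^\nu)&\text{in the Potts model}.\end{cases}\tag{3}$$

**Lemma 5.** *In each model one can choose $t$, $W$, constants $\gamma,\theta\in(0,1)$ and a compact interval $I\subset(0,\infty)$ such that, for $d=f$ and $\beta\in I$:*

(a) *stars cost $-G_S(\beta)$ and tees cost $-G_T(\beta)$, where $G_T\geqslant2\gamma$;*

(b) *the affine function $m_0:=\nu G_T-G_S$ maps $I$ onto $[-2\theta,2\theta]$, and $4\theta\leqslant\gamma$;*

(c) *every nonstandard piece $P$ costs at least $\gamma|P|$.*

These choices are fixed from now on.

### 3.3 Labellings

A *labelling* is a map $\omega:\mathbb T\to\{0,1,*\}$ such that no edge joins a $0$ to a $1$. We write $\Gamma=\Gamma(\omega)$ for the set of sites labelled $*$, and $s_x$ for the indicator of $\omega_x=1$. For $a\in\{0,1\}$, the constant labelling is $\mathbf a$.

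A packing defines a labelling. A site $x$ gets the label $1$ if $S_x$ is the only piece that meets its cell. It gets the label $0$ if the pieces that meet its cell are exactly the $2\nu$ tees at $x$. Otherwise it gets the label $*$.

Let $H_\beta(\omega)$ be the least cost of a packing with labelling $\omega$, minus the cost of the packing of all tees. If there is no such packing, put $H_\beta(\omega)=+\infty$.

We isolate the properties of $H_\beta$ that will be needed. Let $K\subset\mathbb T$ be a cube of side at most $L/2$. Its *collar of width $\lambda$* consists of its sites within distance $\lambda$ of its complement. Suppose that $\omega$ equals $a\in\{0,1\}$ on this collar. Let $\omega^{\rm in}$ equal $\omega$ on $K$ and $a$ elsewhere, and let $\omega^{\rm out}$ equal $a$ on $K$ and $\omega$ elsewhere. A function $H$ *splits across collars of width $\lambda$* if, in every such situation,

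$$H(\omega)+H(\mathbf a)=H(\omega^{\rm in})+H(\omega^{\rm out}).\tag{4}$$

**Definition 2.** *A* two-phase model *with constants $\tau,\theta$ is a family $(H_\beta)_{\beta\in I}$ of functions on labellings, where $I$ is a compact interval. It is determined by i.i.d. variables attached to the sites (the disorder), in a way that commutes with translations. For each $\omega$, the value $H_\beta(\omega)$ is either always $+\infty$, or finite and continuous in $\beta$. The following conditions hold.*

(a) *$H_\beta$ splits across collars of width 1, and $H_\beta(\omega^{\rm in})-H_\beta(\mathbf a)$ depends only on the disorder in $K$.*

(b) *For all $\omega$ and $\beta$,*

$$H_\beta(\omega)\geqslant\sum_x\big(m(\beta)+\xi_x\big)s_x+\sum_{x\in\Gamma}(\tau-\eta_x),\tag{5}$$

*with equality at $\mathbf 0$ and $\mathbf 1$. The variables $\xi_x,\eta_x$ do not depend on $\beta$. They are translation covariant functions of the disorder within distance 1 of $x$, with $\mathbb E\xi_x=0$ and $|\xi_x|\leqslant\eta_x$.*

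(c) *The function $m$ is deterministic and continuous, and $m(I)\supseteq[-\theta,\theta]$.*

**Proposition 1.** *Let $d=f+\sigma g$ with $\sigma\geqslant0$ sufficiently small. Both models are two-phase models with constants $\gamma/2$ and $\theta$, and $\|\eta_x\|_{(p)}\leqslant C_p\sigma$ for every $p\geqslant1$. Moreover, the count of a packing with labelling $\omega$ differs from that of the pure packing with labelling $\mathbf a$ by at most $C_1|\{x:\omega_x\neq a\}|$.*

## 4 Coexistence of two phases under weak disorder

**Theorem 2.** *Let $\nu\geqslant3$ and $\tau,\theta,\delta\in(0,1)$. There are $p,\varepsilon,c,\bar L>0$, depending only on these numbers, with the following property. Consider a two-phase model with constants $\tau,\theta$ and $\|\eta_x\|_{(p)}\leqslant\varepsilon$, where $L\geqslant\bar L$ is a power of two. Then there is a deterministic $\beta_L\in I$ such that, with probability at least $1-1/L$, some real number $h$ satisfies:*

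(a) *for each $a\in\{0,1\}$, there is a labelling that differs from $\mathbf a$ on at most $\delta L^\nu$ sites and has $H_{\beta_L}\leqslant h$;*

(b) *every labelling that differs from each of $\mathbf 0$ and $\mathbf 1$ on at least $2\delta L^\nu$ sites has $H_{\beta_L}\geqslant h+cL^{\nu-1}$.*

The proof averages the field $\xi$ over larger and larger blocks. Each averaging uses up a small part of the interface cost $\tau|\Gamma|$. The rare regions where this fails are optimized exactly, once inside each phase, and the difference between the two gains is added to the field.

In this section $C$ depends only on $\nu$. The lemmas are proved in Appendix C.

### 4.1 Averaging a field

Averaging one coordinate at a time gives the discrete Poincaré inequality. For a cube $Q$ of side $\ell$ and any labelling, it reads

$$\sum_{x\in Q}|s_x-\langle s\rangle_Q|\leqslant\ell\sum_{\text{edges }xy\subset Q}|s_x-s_y|\leqslant2\nu\ell\,|\Gamma\cap Q|.\tag{6}$$

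**Lemma 6.** *Let $\varphi$ be a function on a dyadic cube $B$. Suppose that $|\langle\varphi\rangle_Q-\langle\varphi\rangle_{Q'}|\leqslant\Delta_\ell$ for every dyadic $Q\subsetneq B$ of side $\ell$, with parent $Q'$. Then every labelling satisfies*

$$\Big|\sum_{x\in B}(\varphi_x-\langle\varphi\rangle_B)s_x\Big|\leqslant4\nu\,|\Gamma\cap B|\sum_{\ell\text{ dyadic}}\ell\,\Delta_\ell .$$

*In particular, suppose that $\varphi$ is constant on dyadic cubes of side $\lambda$, and that for some $\mu$ one has $|\langle\varphi\rangle_Q-\mu|\leqslant2\ell^{-5/4}$ on all dyadic $Q\subseteq B$ of side $\ell\geqslant\lambda$. Then the left side is at most $C\lambda^{-1/4}|\Gamma\cap B|$.*

Averages of the disorder have size $\ell^{-\nu/2}$. The exponent $5/4$ is chosen between $1$ and $\nu/2$, which is possible because $\nu\geqslant3$.

### 4.2 The construction

Set

$$\alpha=\nu+7,\qquad Z=8^\nu(2\alpha+1),\qquad p=4\alpha(2\alpha\nu+\nu+1),\qquad L_{j+1}=L_j^\alpha .$$

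The first scale $L_0$ is a power of two, large in terms of $\nu,\tau,\theta,\delta$. The number $\varepsilon\leqslant1$ is chosen afterwards. Let $j^*$ be the largest index with $8L_{j^*}\leqslant L$.

A *$j$-block* is a dyadic cube of side $L_j$. For a block $B$, let $B^+$ be the union of $B$ and the $3^\nu-1$ blocks of the same level around it. Each block $B$ carries an auxiliary independent variable $Y_B$, uniform on $[1,2]$, which we regard as attached to its first site. These variables serve only to make certain expectations continuous in $\beta$.

For every $\beta\in I$ and $j\leqslant j^*$ we define an energy $H^j$, a field $\xi^j$ that is constant on $j$-blocks, and a set of *bad* $j$-blocks. The definitions commute with translations by multiples of $L_j$. Hence $\mu_j(\beta):=\mathbb E\xi^j_x$ does not depend on $x$.

At level 0, put $H^0=H_\beta$ and let $\xi^0$ be the average of $\xi$ over 0-blocks. A 0-block $B$ is bad if $\sum_{x\in B}\eta_x>\tau/12$. For $j<j^*$, the next level is defined in four steps.

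**Regular and bad blocks.** A $(j+1)$-block $B$ is *regular* if:

- (R1) $B^+$ contains at most $Z$ bad $j$-blocks;
- (R2) $\eta_x\leqslant L_j$ on $B^+$;
- (R3) $|\langle\xi^j\rangle_Q-\mu_j|\leqslant Y_B\,\ell^{-5/4}$ for every dyadic $Q\subset B^+$ of side $\ell\in[L_j,L_{j+1}]$.

It is *bad* if some $(j+1)$-block in $B^+$ is not regular.

**Islands.** An *island* is a nonempty union $X$ of bad $j$-blocks such that $\operatorname{diam}X\leqslant L_j^{\nu+6}$, and such that every other bad $j$-block is at distance greater than $10(\operatorname{diam}X+L_j^{\nu+5})$ from $X$. Its center is its lexicographically first site, after lifting $X$ to $\mathbb Z^\nu$. An island is *treated* if it is maximal for inclusion and its center lies in a regular $(j+1)$-block.

For a treated island $X$ and $0\leqslant r\leqslant\bar r:=L_j^{\nu+4}$, let $K_r$ be the cube around its center with radius

$$\operatorname{diam}X+L_j^{\nu+5}+rL_j .$$

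We call $K_{\bar r}$ the *hull* of $X$, and the $\bar r$ sets $K_r\setminus K_{r-1}$ its *shells*.

**The new energy.** For $a\in\{0,1\}$ and $r\geqslant1$, the best gain inside the phase $a$ is

$$w_r^a:=\max\{H^j(\mathbf a)-H^j(\omega):\ \omega=a\text{ outside }K_{r-1}\}.$$

It is nonnegative and nondecreasing in $r$. Write $w^a:=w^a_{\bar r}$, and put

$$\Phi_X(\omega):=\begin{cases}-w_r^a&\text{if }\omega=a\text{ on }K_1,\text{ with }r\text{ the largest index such that }\omega=a\text{ on }K_r,\\ 0&\text{if }\Gamma(\omega)\text{ meets every shell},\\ +\infty&\text{otherwise}.\end{cases}$$

Then $H^{j+1}:=H^j+\sum_X\Phi_X$, where the sum runs over the treated islands.

**The new field.** Put

$$\psi^j:=\sum_X\frac{\min(w^0,L_j^{\nu+3})-\min(w^1,L_j^{\nu+3})}{|K_0|}\,\mathbb 1_{K_0},\tag{7}$$

and let $\xi^{j+1}$ be the average of $\xi^j+\psi^j$ over $(j+1)$-blocks.

### 4.3 Properties of the construction

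**Lemma 7.** *The following hold for all $\beta\in I$ and at all levels.*

(a) *The hulls of level $j$ are disjoint and have side at most $3L_j^{\nu+6}$. At most $3^\nu Z$ of them meet a given $(j+1)$-block. The hulls of all levels together cover at most $\delta L^\nu$ sites.*

(b) *A bad $j$-block that is not in a treated island lies in a bad $(j+1)$-block.*

(c) *One has $|\psi^j|\leqslant1/L_j$, and $\sum_{x\in B}|\psi^j_x|\leqslant L_{j+1}$ on each $(j+1)$-block $B$.*

(d) *$H^j$ splits across collars of width $L_j$.*

(e) *Whether a $j$-block $B$ is bad, and the values of $\psi^{j-1}$ on $B$ when $j\geqslant1$, depend only on the random variables within distance $3L_j$ of $B$.*

The energies at successive levels are equivalent in the following sense.

**Lemma 8.** *For every $\omega$ there is an $\omega'$ with $H^{j+1}(\omega')\leqslant H^j(\omega)$. For every $\omega'$ there is an $\omega$ with $H^j(\omega)\leqslant H^{j+1}(\omega')$. In both cases, $\omega$ and $\omega'$ can be taken to agree outside the hulls of level $j$.*

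**Lemma 9.** *If $\varepsilon$ is small enough, then for all $\beta\in I$ and $j\leqslant j^*$:*

(a) *$\mathbb P(|\langle\xi^j\rangle_Q-\mu_j|>\ell^{-5/4})\leqslant C\ell^{-p/4}$ for every dyadic cube $Q$ of side $\ell\geqslant L_j$;*

(b) *a $j$-block is bad with probability at most $L_j^{-2\alpha\nu}$.*

The next lemma takes the place of symmetry.

**Lemma 10.** *There is a deterministic $\beta_L\in I$ at which $m+\mu_{j^*}=0$, and at which $|m+\mu_j|\leqslant2L_{j+1}^{-2}$ for all $j<j^*$.*

### 4.4 A lower bound at all scales

**Proposition 2.** *Let $\beta=\beta_L$. There are numbers $\tau_j\geqslant\tau/2$ such that, for all $j\leqslant j^*$ and all $\omega$,*

$$H^j(\omega)\geqslant H^j(\mathbf 0)+\sum_x(m+\xi^j_x)s_x+\tau_j|\Gamma|-(2j+3)\sum_{\substack{B\text{ bad }j\text{-block}\\ B\cap\Gamma\neq\varnothing}}\ \sum_{x\in B}(1+\eta_x),\tag{8}$$

*with equality at $\mathbf 0$ and $\mathbf 1$.*

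*Proof.* We call the last term in (8) the error term. On a block that does not meet $\Gamma$, the function $s$ is constant. Averaging a field over such a block therefore leaves its sum against $s$ unchanged.

For $j=0$ we start from (5). On a block $B$ that meets $\Gamma$, averaging $\xi$ and discarding the terms $\eta_x$ changes the bound by at most $3\sum_B\eta_x$. This is at most $\tau/4$ unless $B$ is bad. So (8) holds with $\tau_0=3\tau/4$.

Assume now that (8) holds at a level $j<j^*$.

*Step 1: the truncation in (7) is inactive.* Let $X$ be a treated island, with center in the regular block $B$. By (R1) and (R2), the bad $j$-blocks in $B^+$ contribute at most

$$(2j+3)\,Z\,L_j^\nu(1+L_j)\leqslant L_j^{\nu+3}\tag{9}$$

to the error term.

Let $\omega$ equal $a$ outside the hull of $X$. Every line parallel to $e_1$ that contains a site with $s_x\neq a$ also meets $\Gamma$. Hence $\sum_x|s_x-a|\leqslant L_{j+1}|\Gamma|$. By (R3) and Lemma 10, the average of $m+\xi^j$ over each $(j+1)$-block of $B^+$ is at most $4L_{j+1}^{-5/4}$ in absolute value. Applying Lemma 6 on each of these blocks gives

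$$\Big|\sum_x(m+\xi^j_x)(s_x-a)\Big|\leqslant\big(CL_j^{-1/4}+4L_{j+1}^{-1/4}\big)|\Gamma|\leqslant\tau_j|\Gamma| .$$

Subtract the equality (8) at $\mathbf a$ from the inequality (8) at $\omega$. We obtain $H^j(\omega)-H^j(\mathbf a)\geqslant-L_j^{\nu+3}$. Thus $w^a\leqslant L_j^{\nu+3}$.

*Step 2: adding the functions $\Phi_X$.* For each treated island,

$$\Phi_X(\omega)\geqslant-w^0+(w^0-w^1)\langle s\rangle_{K_0},$$

with equality at $\mathbf 0$ and $\mathbf 1$. Indeed, the right side is never positive, and it equals $-w^a$ when $\omega=a$ on $K_1$. Adding these inequalities to (8) and using Step 1 replaces $H^j$ by $H^{j+1}$ and $\xi^j$ by $\xi^j+\psi^j$.

*Step 3: removing the errors of treated islands.* We may assume that $H^{j+1}(\omega)<\infty$. Suppose that $\Gamma$ meets a treated island $X$. Since $\Phi_X(\omega)$ is finite, $\Gamma$ meets all $L_j^{\nu+4}$ shells of $X$. By (9), the error due to $X$ is then at most $|\Gamma\cap K_{\bar r}|/L_j$. The hulls are disjoint, so all these errors together are at most $|\Gamma|/L_j$. By Lemma 7(b), the remaining errors lie in bad $(j+1)$-blocks that meet $\Gamma$.

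*Step 4: averaging.* We replace $\xi^j+\psi^j$ by $\xi^{j+1}$ on each $(j+1)$-block $B$ that meets $\Gamma$. If $B$ is bad, Lemma 7(c) bounds the change by

$$2\sum_B|\xi^j+\psi^j|\leqslant2\sum_B\Big(|\xi|+\sum_{i\leqslant j}|\psi^i|\Big)\leqslant2\sum_B(1+\eta).$$

This turns the factor $2j+3$ into $2j+5$.

If $B$ is not bad, it is regular. By (R3) and Lemma 6, averaging $\xi^j$ costs at most $CL_j^{-1/4}|\Gamma\cap B|$. By (7) and Lemma 7(a), the average of $\psi^j$ over a subcube of side $\ell$ is at most $CL_j^{\nu+3}\max(\ell,L_j^{\nu+5})^{-\nu}$ in absolute value. By Lemma 6, averaging $\psi^j$ therefore costs at most $CL_j^{-1}|\Gamma\cap B|$.

This proves (8) at level $j+1$, with $\tau_{j+1}=\tau_j-CL_j^{-1/4}$. Every step preserves equality at $\mathbf 0$ and $\mathbf 1$. For large $L_0$, the decrements of $\tau_j$ sum to at most $\tau/4$. $\square$

*Proof of Theorem 2.* Take $\beta=\beta_L$, and recall that $L<8L_{j^*}^\alpha$. By Lemma 9 and a union bound, the following holds with probability at least $1-CL^{-\nu}\geqslant1-1/L$. No $j^*$-block is bad, and $|\langle\xi^{j^*}\rangle_Q-\mu_{j^*}|\leqslant\ell^{-5/4}$ for all dyadic cubes $Q$ of side $\ell\in[L_{j^*},L]$.

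On this event, (8) has no error term. Apply Lemma 6 to the whole torus, viewed as a dyadic cube, and use $m+\mu_{j^*}=0$. With $h:=H^{j^*}(\mathbf 0)+L^{\nu-5/4}$, we get

$$H^{j^*}(\mathbf a)\leqslant h\quad(a=0,1),\qquad H^{j^*}(\omega)\geqslant h-2L^{\nu-5/4}+\tfrac\tau4|\Gamma(\omega)|\quad\text{for all }\omega.\tag{10}$$

Start from $\mathbf a$ and descend through the levels with Lemma 8. By Lemma 7(a), this proves (a).

Now let $\omega$ be as in (b). Ascending through the levels gives an $\omega'$ with $H^{j^*}(\omega')\leqslant H_{\beta_L}(\omega)$ that differs from each of $\mathbf 0$ and $\mathbf 1$ on at least $\delta L^\nu$ sites. Either $|\Gamma(\omega')|\geqslant\delta L^\nu/2$, or each of the labels 0 and 1 occupies at least $\delta L^\nu/2$ sites. In the second case, (6) gives $|\Gamma(\omega')|\geqslant\delta L^{\nu-1}/(4\nu)$. In both cases, (10) yields (b) for large $L$. $\square$

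**Remark 1.** Consider the Ising energy $\sum_{xy}|v_x-v_y|+\sum_x(\beta+\xi_x)v_x$ on $\{0,1\}^{\mathbb T}$, with i.i.d. centered $\xi_x$. Label a site by its spin if all its neighbors agree with it, and by $*$ otherwise. Minimizing over the spins with a given labelling yields a two-phase model with $I=[-\frac14,\frac14]$, $\tau=\theta=\frac14$ and $\eta_x=|\xi_x|$. So Theorem 2 applies to weak random fields whose law need not be symmetric. ♢

## 5 Failure of equivalence in dimension three and above

**Theorem 3.** *Let $\nu\geqslant3$. Consider the dictionary model or the Potts model of section 3, with $k_\pm$ as in (3). For every $\delta>0$ there are $\sigma_0>0$ and $n_0$ with the following property. Let $0<\sigma\leqslant\sigma_0$, let $n\geqslant n_0$ be a power of two, and let $d=f+\sigma g$. Then, with probability at least $1-4/n$, no optimal solution $u$ of $(\mathcal R_\beta)$, for any $\beta>0$, satisfies*

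$$k_-+\delta V\leqslant\|Du\|_0\leqslant k_+-\delta V.\tag{11}$$

*On the same event, $\operatorname{gap}(d)\geqslant k_+-k_--2\delta V\geqslant\big((\nu-1)4^{-\nu}-2\delta\big)V$.*

*Proof.* We may assume that $k_+-k_->2\delta V$ and $C_1\geqslant1$. By Proposition 1, for small $\sigma$ we can apply Theorem 2 with $\delta/(2C_1)$ in place of $\delta$. We measure costs relative to the packing of all tees.

Part (a) gives two packings $\mathcal P_\pm$ whose counts are within $\delta V/2$ of $k_\pm$ and whose costs at $\beta_L$ are at most $h$. Let $\mathcal P$ be a packing whose count lies in the interval (11). By Proposition 1, its labelling differs from each of $\mathbf 0$ and $\mathbf 1$ on at least $\delta V/C_1$ sites. By part (b), its cost at $\beta_L$ exceeds $h$.

If $\beta\geqslant\beta_L$, then $\mathcal P_-$ is strictly cheaper than $\mathcal P$, because it has a smaller count. If $\beta\leqslant\beta_L$, then $\mathcal P_+$ is strictly cheaper, because it has a larger count. So $\mathcal P$ is never the packing of an optimal solution, and J avoids the interval (11).

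It remains to check that J has elements on both sides of this interval. We know that $0,k_{\max}\in\mathrm J$. Almost surely, $d$ lies in none of the finitely many proper subspaces associated with a support of $Du$. Hence $k_{\max}=V$ in the dictionary model and $k_{\max}=\nu V$ in the Potts model. In both cases $k_{\max}\geqslant k_+$. $\square$

**Discussion on Theorem 3.** In the three-dimensional dictionary model, the regularized path jumps from at most about $V/64$ atoms to at least about $3V/64$ atoms. No choice of $\beta$ gives an intermediate solution, even if $\beta$ depends on the data. The noise level stays fixed as the volume grows. Theorems 1 and 3 together give the following dichotomy.

*H1 and H2, with $R$, $F$ and $\sigma$ fixed, imply that $\operatorname{gap}(d)/V\to0$ in probability if and only if $\nu\leqslant2$.*

**Remark 2.** Noise is needed in Theorem 1. Take $\nu=2$ and $\sigma=0$, and let $\beta$ be the zero of $m_0$. By (5), the two pure packings are the only ones of least cost. So J contains no level strictly between $k_-$ and $k_+$. By Theorem 1, any fixed amount of noise breaks this gap into gaps of size $o(V)$. ♢

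## 6 Conclusions and future directions

For local models with Gaussian noise, the asymptotic relationship between $(\mathcal C_k)$ and $(\mathcal R_\beta)$ depends on the dimension of the grid.

(a) For signals and images, every sparsity level up to $k_{\max}$ is, with high probability, within $o(V)$ of a level at which the two problems agree.

(b) For volumes, this can fail both for overcomplete dictionaries and for Potts denoising. The constrained problem then gives access to a macroscopic range of solutions that the regularized problem omits.

Several questions remain.

- The rate in Theorem 1 gives no useful bound at practical image sizes. One would like sharper bounds for specific models.
- The local right inverse is used in Lemma 1 to cut and paste solutions. Deblurring and tomography require another argument.
- The signals in Theorem 3 were built for the purpose. We do not know whether Potts denoising of pure white noise has a macroscopic gap in dimension three.

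## A Proofs for section 2

**Proof of Lemma 1.** Let $v$ attain $r_U(\beta;d)$. Let $w$ equal $v$ on the unknowns attached to $U$, and $u$ on the others. Let $y$ equal $Av$ on the rows attached to $U$, and $Au$ on the others. The vector $y-Aw$ is supported within distance $R$ of both $U$ and $U^c$.

Put $w'=w+A'(y-Aw)$. Then $Aw'=y$. Outside $\partial U$, the vector $Dw'$ equals $Dv$ on $U$ and $Du$ on $U^c$. Therefore

$$\mathcal F_\beta(u)\leqslant\mathcal F_\beta(w')\leqslant r_U(\beta;d)+\rho_{U^c}(u)+\beta k_{U^c}(u)+R\beta|\partial U|.\qquad\square$$

**Proof of Lemma 2.** Write $t=t_U$. For every $\beta'>0$ we have $\rho_U(u)+\beta'k_U(u)\geqslant r_U(\beta';d)$. With Lemma 1 this gives

$$(\beta'-\beta)k_U(u)\geqslant r_U(\beta';d)-r_U(\beta;d)-R\beta|\partial U|.$$

Take $\beta'=\beta e^{\pm t}$. Using concavity, $e^t-1\geqslant t$ and $1-e^{-t}\geqslant t/2$, we get

$$\kappa_U(s+2t;d)-R|\partial U|/t\ \leqslant\ k_U(u)\ \leqslant\ \kappa_U(s-2t;d)+2R|\partial U|/t .$$

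The same bounds hold for $u'$, and the claim follows from flatness. $\square$

**Proof of Lemma 3.** Let $\mathcal E$ be the set of data on $U$ for which $U$ is flat at $s$. Put $q=\lceil R/\delta\rceil$ and $\lambda_i=e^{2it_U}$ for $0\leqslant i<q$.

By (1), the flatness conditions for the data $\lambda_id$ concern the decrease of $\kappa_U(\cdot\,;d)$ over $q$ consecutive intervals. The total decrease is at most $R|U|$, so at least one of these conditions holds. Hence $\mathbb P(\lambda d\in\mathcal E)\geqslant1/q$ for some $\lambda=\lambda_i$. For small $\delta_0$,

$$0\leqslant\lambda-1\leqslant4R\,\delta^{-2}|U|^{-1/2}\qquad\text{and}\qquad\lambda^2\leqslant3/2 .$$

Let $\pi_\lambda$ be the density of $\lambda d$ on the at most $R|U|$ rows attached to $U$. A Gaussian integral gives

$$\int\frac{\pi_\lambda^2}{\pi_1}=\prod_i\frac{1}{\sqrt{1-(\lambda^2-1)^2}}\exp\Big(\frac{(\lambda-1)^2f_i^2}{(2-\lambda^2)\sigma^2}\Big)\leqslant e^{C|U|(\lambda-1)^2}\leqslant e^{C\delta^{-4}} .$$

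By the Cauchy–Schwarz inequality, $q^{-2}\leqslant\mathbb P(d\in\mathcal E)\,e^{C\delta^{-4}}$. $\square$

**Proof of Lemma 4.** Let $\beta$ be the critical value for consecutive elements $k<k'$ of J. Then $\beta\leqslant c_k\leqslant\|d\|^2$. Also $c_k+\beta k\leqslant\beta k_{\max}$, so $\beta\geqslant c_k/(RV)$.

The number $c_k>0$ is the squared distance from $d$ to one of at most $2^{RV}$ fixed proper subspaces. Projecting on a unit normal vector shows that $d$ is within distance $\sigma\epsilon$ of a given proper subspace with probability at most $\epsilon$. Take $\epsilon=2^{-RV}n^{-2}$ and use a union bound. Finally, Markov's inequality gives $\|d\|^2\leqslant n^2RV(F^2+\sigma^2)$ with probability at least $1-n^{-2}$. $\square$

## B Proofs for section 3

### B.1 Proof of Lemma 5

**The dictionary model.** One has $G_T=2\nu+1-\beta$ and $G_S=G_T+(\nu-1)t$. With $\beta^*=2\nu+1-t$, this gives $m_0=(\nu-1)(\beta^*-\beta)$ and $G_T(\beta^*)=t$.

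Consider a piece with $k\geqslant2$ columns. Order the columns so that each one after the first overlaps an earlier one. Every overlap contains a pixel with $f_z^2\geqslant1$. Hence

$$\|\Pi_Pf\|^2\leqslant\sum_{z\text{ occupied by }P}f_z^2\leqslant k\big(2\nu+1+(\nu-1)t\big)-(k-1).$$

For small $t$ and $\beta$ near $\beta^*$, the cost is therefore at least $k/4\geqslant|P|/(8\nu+4)$. A single canonical vector costs at least $\beta-\max f^2\geqslant1$. Fix $t$, then choose $\gamma$ small, and then take a short interval $I$ centered at $\beta^*$.

**The Potts model.** One has $G_T=3(\beta-1)$ and $G_S=2\nu(\beta-1)+\nu t$. With $\beta^*=1+t$, this gives $m_0=\nu(\beta-\beta^*)$ and $G_T(\beta^*)=3t$.

For fixed $W$, the cost of a piece differs from its value at $(t,\beta)=(0,1)$ by at most $C_W(t+|\beta-1|)|P|$. So it suffices to prove (c) at $(t,\beta)=(0,1)$, with some positive constant. The choices of $t$, $\gamma$ and $I$ are then made as above.

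At $(t,\beta)=(0,1)$, a center $z$ with $J$ arms has $f_z^2=J+1$. If $j$ of its arms lie in $P$, then

$$\min_y\big[(f_z-y)^2+jy^2\big]-j=\frac{j(J-j)}{j+1}\geqslant0 .\tag{12}$$

*Pieces without walls.* If $P$ has only one center, its cost is given by (12). The cost is zero for a standard piece, and at least $1/2$ otherwise.

Suppose that $P$ has several centers, namely $n_S$ star centers and $n_T$ tee centers. Connectedness gives $1\leqslant n_S\leqslant2n_T$ and $n_T\leqslant2\nu n_S$. So $|P|\leqslant C\min(n_S,n_T)$. Let $y=\langle f\rangle_P$, and assign each edge of $P$ to its center.

If $y\geqslant0$, also assign to each star center its arms in $P$. By (12), each star center contributes at least $0$ to the cost. Each tee center contributes at least $(2+y)^2-3\geqslant1$. So the cost is at least $n_T$. If $y\leqslant0$, exchanging the roles of stars and tees gives a cost of at least $n_S$.

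Thus nonstandard pieces without walls cost at least $\gamma_0|P|$, for some $\gamma_0\in(0,1]$.

*Pieces with walls.* Let $P'$ be the set of pixels of $P$ that are not walls. Let $N'\leqslant\nu|P'|$ be the number of edges inside $P'$, and let $N''$ be the number of other edges of $P$. Then $P'$ has at most $N''$ components, and $P$ has at most $2N''$ walls.

Apply the previous case to the components of $P'$. Singletons and standard pieces have cost zero and at most $2\nu+1$ pixels. This gives

$$\rho(P;f)\geqslant N'+\gamma_0|P'|-(2\nu+1)N''.$$

For large $W$, the signal varies by at least $W/2$ along each edge with a wall endpoint. So we also have $\rho(P;f)\geqslant N''W^2/(16\nu)$. Combine the two bounds with weights $1-\gamma_0/(4\nu)$ and $\gamma_0/(4\nu)$. For large $W$, the result is

$$\rho(P;f)-N'-N''\geqslant\tfrac12\gamma_0|P'|+2N''\geqslant\tfrac12\gamma_0|P|.\qquad\square$$

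### B.2 Proof of Proposition 1

The disorder at a site is the noise in its cell. Translation covariance and continuity in $\beta$ are clear.

Suppose that $\omega=a$ on the collar of $K$. The pieces that meet the cells of the collar are then prescribed. Every other piece occupies a connected set, so it lies entirely on one side of the collar. The two sides can be optimized independently. This proves Definition 2(a).

For $\sigma\leqslant1$, put $\zeta_z=\sigma(f_z^2+2g_z^2)$. Up to its sign, $\rho(P;d)$ is the squared norm of an orthogonal projection of the data on $P$. Hence

$$|\rho(P;d)-\rho(P;f)|\leqslant\sum_{z\text{ occupied by }P}\zeta_z .$$

Let $\Sigma_x$ be the sum of $\zeta_z$ over the cells of the sites within distance 1 of $x$.

We distribute the cost of a packing among the sites. A star gives its cost to its site. A tee gives half of its cost to each of its two sites. A nonstandard piece gives $\gamma-\zeta_z$, for each pixel $z$ that it occupies, to the site whose cell contains $z$. By Lemma 5(c), the total cost is at least the sum of the resulting shares $\chi_x$.

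A site labelled 1 has the share $\chi_x^1:=E_\beta(S_x;d)$. A site labelled 0 has the share $\chi_x^0$, defined as half the total cost of the tees at $x$. We have

$$\chi_x^1-\chi_x^0=m_0(\beta)+\xi_x',\qquad|\xi'_x|\leqslant2\Sigma_x,$$

where $\xi'_x$ does not depend on $\beta$.

Let $x\in\Gamma$. The star at $x$ excludes all the tees at $x$. Moreover, either a nonstandard piece meets the cell of $x$, or the star and at least one tee at $x$ are absent. In both cases, Lemma 5 gives

$$\chi_x-\chi_x^0\geqslant\gamma-|m_0(\beta)|-2\Sigma_x\geqslant\gamma/2-2\Sigma_x .$$

So (5) holds with $\tau=\gamma/2$ and

$$m=m_0+\mathbb E\xi'_x,\qquad\xi_x=\xi'_x-\mathbb E\xi'_x,\qquad\eta_x=2\Sigma_x+2\mathbb E\Sigma_x .$$

Equality holds for the pure packings, and $\|\eta_x\|_{(p)}\leqslant C_p\sigma$. For small $\sigma$ one has $|\mathbb E\xi'_x|\leqslant\theta$, which gives Definition 2(c).

Finally, compare a packing with the pure packing labelled $\mathbf a$. A piece that belongs to only one of them meets only cells with $\omega_x\neq a$. Since $|k(P)|\leqslant C|P|$, the bound on the counts follows. $\square$

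## C Proofs for section 4

**Proof of Lemma 6.** Let $\varphi_\ell$ be the average of $\varphi$ over dyadic cubes of side $\ell$. Then $\varphi-\langle\varphi\rangle_B=\sum_\ell(\varphi_\ell-\varphi_{2\ell})$.

On a dyadic cube $Q'$ of side $2\ell$, the function $\varphi_\ell-\varphi_{2\ell}$ has sum zero and is bounded by $\Delta_\ell$. By (6), its sum against $s$ is at most $4\nu\ell\Delta_\ell|\Gamma\cap Q'|$ in absolute value. Sum over $Q'$ and $\ell$.

In the particular case, take $\Delta_\ell=0$ for $\ell<\lambda$ and $\Delta_\ell=4\ell^{-5/4}$ for $\ell\geqslant\lambda$. $\square$

**Proof of Lemma 7.** (a) If two islands intersect, the separation condition shows that one of them contains the other. So distinct maximal islands are disjoint. The same condition then shows that their hulls are disjoint. The bound on the side is immediate.

By (R1), each $(j+1)$-block contains at most $Z$ centers of treated islands. This gives the bound $3^\nu Z$. It also shows that the hulls of level $j$ cover a proportion at most $Z(3/L_j)^\nu$ of the sites. These proportions sum to at most $\delta$ for large $L_0$.

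(b) Let $X_0$ be a bad $j$-block inside a $(j+1)$-block $B$ that is not bad. As long as $X_i$ fails the separation condition, add a bad $j$-block that violates it to obtain $X_{i+1}$. Each addition multiplies $\operatorname{diam}X_i+L_j^{\nu+5}$ by at most 12.

During the first $Z$ additions the diameter stays below $2\cdot12^ZL_j^{\nu+5}\leqslant L_j^{\nu+6}$, so $X_i\subset B^+$. By (R1), the process therefore stops within these additions, at an island. A maximal island containing it has its center in $B^+$. All blocks of $B^+$ are regular, so this maximal island is treated.

(c) The cubes $K_0$ are disjoint and have side at least $L_j^{\nu+5}$. Each carries a total mass of at most $L_j^{\nu+3}$ in absolute value. Use (a).

(d) $H_\beta$ splits across collars of width 1, and hence across wider ones. A term $\Phi_X$ in $H^j$ depends only on the labels in a hull of side less than $L_j$. Such a hull cannot meet both sides of a collar of width $L_j$. So $\Phi_X$ satisfies (4).

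(e) We prove by induction a slightly stronger statement. The variables within distance $3L_j$ of a $j$-block $B$ also determine the fields $\xi^j$ and $\psi^i$, $i<j$, on $B$, as well as the terms $\Phi_X$ of $H^j$ whose hulls meet $B$. This is clear for $j=0$.

Let $B$ be a $(j+1)$-block. The regularity of all blocks in $B^+$ is determined within distance $2L_{j+1}+3L_j\leqslant3L_{j+1}$ of $B$. Whether a set is a maximal island depends only on the bad $j$-blocks within distance $CL_j^{\nu+6}$ of it. Its gains $w_r^a$ depend only on the disorder in its hull, by Definition 2(a), and on the earlier terms $\Phi_{X'}$ whose hulls meet that hull. For hulls that meet $B$, all of this is determined within distance $3L_{j+1}$ of $B$. $\square$

**Proof of Lemma 8.** The hulls are disjoint, so we can modify the labelling in one hull at a time.

For the first claim, do nothing if $\Gamma$ meets every shell of $X$, since then $\Phi_X=0$. Otherwise, some shell $K_r\setminus K_{r-1}$ avoids $\Gamma$. This shell is connected, so it carries a single label $a$. Replace $\omega$ by $\omega^{\rm out}$ for the cube $K_r$. By Lemma 7(d) and the monotonicity of $w^a_r$ in $r$,

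$$H^j(\omega)\geqslant H^j(\omega^{\rm out})-w_r^a\geqslant H^j(\omega^{\rm out})+\Phi_X(\omega^{\rm out}).$$

For the second claim, we may assume that $H^{j+1}(\omega')<\infty$. Whenever $\Phi_X(\omega')$ is given by the first case of its definition, insert in $K_r$ a labelling that attains $w_r^a$. By Lemma 7(d), this lowers $H^j$ by exactly $w_r^a$. $\square$

**Proof of Lemma 9.** We use the Marcinkiewicz–Zygmund inequality in the following form. For $p\geqslant2$ and independent centered variables $\Xi_1,\dots,\Xi_q$,

$$\Big\|\sum_i\Xi_i\Big\|_{(p)}\leqslant C_p\sqrt q\,\max_i\|\Xi_i\|_{(p)} .$$

(a) We have $\sum_Q\xi^j=\sum_Q\xi+\sum_{i<j}\sum_Q\psi^i$. Sort the sites by their coordinates modulo 4. The variables $\xi_x$ in one class are independent, so $\|\sum_Q\xi\|_{(p)}\leqslant C\ell^{\nu/2}$.

Sort the $(i+1)$-blocks by their block coordinates modulo 8. By Lemma 7(c) and (e), the sums of $\psi^i$ over the blocks of one class are independent and bounded by $L_{i+1}$. Thus

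$$\Big\|\sum_Q(\psi^i-\mathbb E\psi^i)\Big\|_{(p)}\leqslant C(\ell/L_{i+1})^{\nu/2}L_{i+1}\leqslant C\ell^{\nu/2}L_{i+1}^{-1/2}.$$

Summing over $i$ gives $\|\langle\xi^j\rangle_Q-\mu_j\|_{(p)}\leqslant C\ell^{-\nu/2}\leqslant C\ell^{-3/2}$. Markov's inequality proves (a).

(b) A 0-block is bad with probability at most $12L_0^\nu\varepsilon/\tau$. This gives the claim for $j=0$ when $\varepsilon$ is small. Assume the claim at level $j$, and note that $L_j^{-2\alpha\nu}=L_{j+1}^{-2\nu}$.

If (R1) fails, then $B^+$ contains $2\alpha+1$ bad $j$-blocks in the same class modulo 8. Their badness events are independent by Lemma 7(e). So (R1) fails with probability at most

$$\big((3L_{j+1})^\nu L_{j+1}^{-2\nu}\big)^{2\alpha+1}\leqslant CL_{j+1}^{-2\alpha\nu-\nu}.$$

By Markov's inequality and (a), one of (R2) and (R3) fails with probability at most

$$CL_{j+1}^\nu L_j^{-p/4}=CL_{j+1}^{-2\alpha\nu-1}.$$

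A union bound over the $3^\nu$ blocks of $B^+$ completes the induction for large $L_0$. $\square$

**Proof of Lemma 10.** We first show that each $\mu_j$ is continuous. Fix $\beta_0\in I$. We claim that, almost surely, the bad $j$-blocks are the same for all $\beta$ near $\beta_0$, and that $\xi^j$ is continuous at $\beta_0$. We also claim that each $H^j(\omega)$ is either infinite near $\beta_0$, or finite and continuous at $\beta_0$.

The claims hold for $j=0$. Suppose that they hold at level $j$. Since $|\xi^j-\xi^0|$ is bounded by an integrable variable that does not depend on $\beta$, dominated convergence shows that $\mu_j$ is continuous at $\beta_0$.

The left sides of the finitely many inequalities (R3) are then continuous at $\beta_0$, and they are independent of $Y_B$. Almost surely, none of these inequalities is an equality at $\beta_0$. So the regular blocks and the treated islands are the same for all $\beta$ near $\beta_0$. Each $w_r^a$ is a maximum of finitely many functions that are continuous at $\beta_0$. This proves the claims at level $j+1$.

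We have $\mu_0=0$, and Lemma 7(c) gives

$$|\mu_{j+1}-\mu_j|\leqslant L_{j+1}^{1-\nu}\leqslant L_{j+1}^{-2}.$$

Hence $|\mu_{j^*}|\leqslant2L_1^{-2}<\theta$ on $I$. By Definition 2(c), the continuous function $m+\mu_{j^*}$ has a zero $\beta_L$. At this point,

$$|m+\mu_j|=|\mu_{j^*}-\mu_j|\leqslant2L_{j+1}^{-2}.\qquad\square$$
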